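\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dep}{\Lambda_{\mathrm{dep}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{Measurement-optimal Pauli channel estimation\\ with one qubit of quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

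\begin{document}
\maketitle

\begin{abstract}
We study how many measurements are needed to estimate all eigenvalues of an $n$-qubit Pauli channel to error $\epsilon$, when the learner has $k$ ancilla qubits and may concatenate queries. Chen and Gong showed that $O(\log n/\epsilon^2)$ ancillas and $\tilde O(n^2/\epsilon^2)$ measurements suffice. Wang et al.\ later reduced the memory to a constant while keeping the number of measurements polynomial.

We determine the full tradeoff between the two resources. For every $k\ge1$, the optimal number of measurements is $\Theta(\lceil n^2/(k\epsilon^2)\rceil)$, whenever $2^{-\alpha n}\le\epsilon\le1/5$ for a fixed $\alpha<1$. In particular, a single ancilla and $O(n^2/\epsilon^2)$ measurements suffice. The protocol is non-adaptive and simulates Bell sampling one bit at a time. The lower bound holds for adaptive protocols with arbitrarily many queries, even though each of their measurements acts on all $n+k$ qubits.
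\end{abstract}

\tableofcontents

\section{Introduction}

Pauli channels are a standard model for the noise in a quantum device, in part because randomized compiling turns more general noise into Pauli noise~\cite{WE}. Estimating their eigenvalues is therefore a basic step in benchmarking~\cite{FW}. It is also a task on which quantum memory has a dramatic effect. With $n$ ancilla qubits, Bell sampling estimates all $4^n$ eigenvalues to error $\epsilon$ from $O(n/\epsilon^2)$ measurements~\cite{CZSJ}. With no ancillas, $\Omega(2^n/\epsilon^2)$ measurements are needed~\cite{COZHJ,CG}.

Chen and Gong~\cite{CG} found that very little memory is enough to avoid the exponential cost, provided the protocol may \emph{concatenate} many queries before it measures. Their main theorem uses $k=O(\log n/\epsilon^2)$ ancillas and $\tilde O(n^2/\epsilon^2)$ measurements, with $\tilde O(4^n/\epsilon^2)$ queries before each measurement. They asked for the least memory that permits polynomially many measurements, and for the tradeoff between memory and measurements. Wang, Xiao, Li, Wu and Chen~\cite{Wang} then brought the memory down to $O(1)$ qubits.

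These results do not say whether $n^2/\epsilon^2$ is the right number of measurements, or what is gained from each further ancilla. The exponential lower bounds on measurements in~\cite{CZSJ,COZHJ,CG} exclude either concatenation or ancillas. When both are allowed, the bound that remains from these works is $\Omega(n)$. This leads to the question we answer here:
\begin{center}
\emph{What is the measurement complexity of Pauli channel estimation with $k$ qubits of memory?}
\end{center}

Our first result improves the memory and the number of measurements at once, and needs no adaptivity.

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:i1}
For every $k\ge1$, a non-adaptive $k$-ancilla protocol estimates all eigenvalues of a Pauli channel to error $\epsilon$ with $O(\lceil n^2/(k\epsilon^2)\rceil)$ measurements.
\end{theorem}

Thus the least memory that permits polynomially many measurements is exactly one qubit. With the $\Theta(\log n/\epsilon^2)$ ancillas used in~\cite{CG}, the number of measurements falls from $\tilde O(n^2/\epsilon^2)$ to $O(n^2/\log n)$, which does not depend on $\epsilon$. Our second result shows that Theorem~\ref{thm:i1} is optimal for every $k$.

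\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:i2}
Fix $\alpha<1$ and let $2^{-\alpha n}\le\epsilon\le1/5$. For every $k\ge1$, every $k$-ancilla protocol for this task makes $\Omega(n^2/(k\epsilon^2))$ measurements, even if it is adaptive and makes arbitrarily many queries.
\end{theorem}

The restriction $\alpha<1$ is necessary (Remark~\ref{rem:tiny}). Theorem~\ref{thm:i2} does not follow from counting bits. A measurement on $n+k$ qubits can return $n+k$ bits, so counting can give no more than $n^2/((n+k)\epsilon^2)$. For one ancilla this is too small by a factor of $n$.

Like the earlier protocols, ours makes exponentially many queries, which is unavoidable for $k\le0.99n$~\cite{CG}. The protocol of Theorem~\ref{thm:i1} makes $2^{8n}\poly(n/\epsilon)$ of them, more than that of~\cite{CG}. With adaptivity and a second ancilla, this loss disappears.

\begin{theorem}[Informal, see Theorem~\ref{thm:adaptive}]\label{thm:i3}
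For $2\le k\le n$, an adaptive $k$-ancilla protocol solves the task with $O(n^2/(k\epsilon^2))$ measurements and $\tilde O(4^n/\epsilon^2)$ queries before each measurement.\footnote{In query counts, $\tilde O$ hides factors polynomial in $n$ and $\log(1/\epsilon)$. In measurement counts it hides factors polylogarithmic in $n$.}
\end{theorem}

\subsection{Related works}

Table~\ref{tab} compares our bounds with earlier ones. The closest works are~\cite{CG} and~\cite{Wang}. The latter also repairs a step in the threshold search of the former; our description of it follows the account in~\cite{CG}. The main theorem of~\cite{CG} calls its protocol non-adaptive, but its binary search and its hypothesis updates choose later rounds from earlier outcomes. In Theorem~\ref{thm:i1}, all rounds are fixed before any outcome is seen.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l}
\textbf{Ancillas} & \textbf{Measurements} & \textbf{Reference}\\ \hline\hline
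$0$ & $\Omega(2^n/\epsilon^2)$ & \cite{COZHJ,CG}\\
$n$ & $O(n/\epsilon^2)$ and $\Omega(n)$ & \cite{CZSJ}\\
$O(\log n/\epsilon^2)$ & $\tilde O(n^2/\epsilon^2)$ & \cite{CG}\\
$O(1)$ & polynomial & \cite{Wang}\\ \hline
$1$ & $\Theta(n^2/\epsilon^2)$ & this work\\
any $k\ge1$ & $\Theta(\lceil n^2/(k\epsilon^2)\rceil)$ & this work
\end{tabular}
\caption{Measurement complexity of estimating all Pauli eigenvalues, with concatenation allowed.}
\label{tab}
\end{table}

Several of our tools come from other settings. Aaronson and Drucker~\cite{AD} sensed the bias of a coin by letting each flip rotate a qubit slightly, and weak driving of this kind also underlies~\cite{Wang}. Quantum signal processing has been used to compute in a single qubit~\cite{Maslov}, to sense nonlinear functions~\cite{Khan}, and to apply thresholds to phases built from classical samples~\cite{Zhao}. The gate in Section~\ref{sec:gate} is an adaptation of these ideas. Making repeated runs agree through a shared random threshold is a standard device in replicable learning~\cite{ILPS}. Theorem~\ref{thm:i3} keeps the framework of threshold search and online learning from~\cite{CG}, and adds a run test in the spirit of Cover~\cite{Cover}.

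For the lower bound we use the Lov\'asz theta bound on Pauli expectation values~\cite{HO,dGHG}, an encoding argument in the style of~\cite{GT}, and the replacement of a quantum message by the maximally mixed state, as in~\cite{Aar}. A classical relative is the $\Omega(n^2/\epsilon^2)$ bound on the size of sketches for itemset frequencies~\cite{LMTU}, which concerns conjunctions rather than parities.

\subsection{Outlook}

Three questions remain. We do not know whether $\tilde O(4^n/\epsilon^2)$ queries per measurement can be achieved with one ancilla, or without adaptivity, at the optimal number of measurements. We do not determine the complexity when $\epsilon\le2^{-(1-o(1))n}$. Finally, the model treats the ancillas and the data-processing channels as noiseless, and it would be useful to know how much of the advantage survives without this assumption.

\subsection{Roadmap}

Section~\ref{sec:overview} explains the main ideas and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:gate} builds the one-ancilla gate used by both protocols. Section~\ref{sec:upper} proves Theorems~\ref{thm:i1} and~\ref{thm:i3}. Section~\ref{sec:lower} proves Theorem~\ref{thm:i2} and depends only on Section~\ref{sec:prelim}.

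\section{Overview of techniques}\label{sec:overview}

\subsection{Bell sampling with one ancilla}

Let $\phi$ be a linear combination of the unknown eigenvalues. If each query rotates the ancilla by a tiny angle, the rotations add up to a nearly deterministic rotation by $\phi$. Signal processing turns this into a gate that flips the ancilla exactly when $\phi>0$. The gate needs no workspace, so a sequence of such gates leaves the \emph{parity} of many threshold tests in one qubit.

Now order the Pauli errors, and let $F(j)$ be the total probability of the first $j$ of them. This is a linear combination of eigenvalues. For uniform $u\in[0,1]$, the number of $j$ with $F(j)<u$ is a sample from the error distribution, and each of its binary digits is a parity of threshold tests. Once $u$ is fixed, the sample is a deterministic function of the channel. Separate rounds can therefore read separate digits of the \emph{same} sample. Reading $O(n/\epsilon^2)$ samples of $2n$ bits each, $k$ bits at a time, gives Theorem~\ref{thm:i1}.

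\subsection{The lower bound}

We hide $m=\Theta(n/\epsilon^2)$ random Pauli strings in the channel, each with an eigenvalue of order $\epsilon$. A successful learner must recover nearly all of their $2nm$ bits. The difficulty is to limit what it learns through the $n$ working qubits.

We make the channel depolarize completely with probability $1/2$. Everything that a round does before the last such event then passes through the $k$ ancillas, and only a few queries come after it. We simulate each of these last queries by a classical \emph{probe}, which asks which short sums of hidden strings lie in a given set of size roughly $2^n$. A sum found this way can be described with little more than $n$ bits rather than $2n$. By linearity, at most $m$ of the sums ever found are new. All probes together thus account for less than $1.3nm$ bits, and the ancillas must supply the rest at a rate of $k$ bits per round.

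\section{Preliminaries}\label{sec:prelim}

\subsection{Problem description}

Index the Hermitian $n$-qubit Pauli operators $P_b$ by $b\in V=\mathbb F_2^{2n}$, with $P_0=I$. The symplectic form $\langle\cdot,\cdot\rangle$ satisfies $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$. The characters of $V$ are the functions $\chi_b(x)=(-1)^{\langle x,b\rangle}$. A Pauli channel with error distribution $p$ and eigenvalues $\lambda$ is a map
\[
\Lambda(\rho)=\sum_{x}p_xP_x\rho P_x=2^{-n}\sum_b\lambda_b\Tr(P_b\rho)P_b,
\qquad \lambda_b=\sum_xp_x\chi_b(x).
\]
Note that $\lambda_0=1$. We write $\dep(\rho)=\Tr(\rho)I/2^n$.

\begin{problem}\label{prob}
Given query access to a Pauli channel and $\epsilon\in(0,1)$, output $\hat\lambda$ with $\max_b|\hat\lambda_b-\lambda_b|<\epsilon$.
\end{problem}

We use the model of~\cite{CG}. A \emph{$k$-ancilla protocol with $T$ measurements} has $n$ working qubits and $k$ ancillas, and runs for at most $T$ rounds. In a round it chooses a state $\rho$, an integer $M\ge1$ and data-processing channels $\cC_1,\dots,\cC_M$ on all $n+k$ qubits. It prepares
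\begin{equation}\label{eq:round}
\cC_M\circ(\Lambda\otimes I)\circ\cdots\circ\cC_1\circ(\Lambda\otimes I)(\rho),
\end{equation}
measures this state with a POVM of its choice, and keeps only the classical outcome. The choices may depend on a random seed and on earlier outcomes. The protocol is \emph{non-adaptive} if they depend only on the seed.

A data-processing channel may act on the ancillas conditionally on an observable of the working qubits, and then reset the working qubits. Such \emph{control channels} leave no record outside the $n+k$ qubits. As in~\cite{CG}, they do not count as measurements.

\subsection{Basic results in quantum information}

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Frobenius and operator norms. Let $D(\phi)=\mathrm{diag}(e^{i\phi},1)$. We quote two results.

\begin{fact}[{\cite[Corollary 5]{MW}}]\label{fact:qsp}
Let $Q\in\mathbb C[z]$ have degree $d$ and satisfy $|Q(z)|\le1$ on the unit circle. There are $2\times2$ unitaries $U_0,\dots,U_d$ with $\bra0U_dD(\phi)\cdots U_1D(\phi)U_0\ket0=Q(e^{i\phi})$ for all real $\phi$.
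\end{fact}

\begin{fact}[{\cite[Lemma 25]{GSLW}}]\label{fact:sign}
For $\gamma,\beta\in(0,1/2)$ there is a real polynomial $f$ of degree $O(\gamma^{-1}\log(1/\beta))$ with $|f|\le1$ on $[-1,1]$ and $|f(x)-\sgn x|\le\beta$ for $\gamma\le|x|\le1$.
\end{fact}

The next lemma is a form of the theta bound of~\cite{HO,dGHG}. We include the short proof.

\begin{lemma}\label{lem:theta}
For $r\in\mathbb R^V$, let $W(r)$ be the symmetric matrix with entries $r_br_{b'}(-1)^{\langle b,b'\rangle}$. Every $n$-qubit state $\rho$ satisfies $\sum_br_b^2\Tr(P_b\rho)^2\le\|W(r)\|$.
\end{lemma}

\begin{proof}
Let $t_b=\Tr(P_b\rho)$, $O=\sum_br_b^2t_bP_b$ and $w=\Tr(O\rho)=\sum_br_b^2t_b^2$. The matrix $Y_{bb'}=r_bt_b\,r_{b'}t_{b'}\operatorname{Re}\Tr(P_bP_{b'}\rho)$ is positive semidefinite and has trace $w$. Its entries vanish when $P_b$ and $P_{b'}$ anticommute. Hence
\[
w^2\le\Tr(O^2\rho)=\sum_{b,b'}r_br_{b'}Y_{bb'}=\Tr(W(r)Y)\le\|W(r)\|\,w.\qedhere
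\]
\end{proof}

\section{A sign gate using one ancilla and channel concatenation}\label{sec:gate}

Throughout this section, $c\in\mathbb R^V$ is a known vector with $\sum_b|c_b|\le1$, and $\phi=\sum_bc_b\lambda_b\in[-1,1]$. We call $\phi$ a \emph{linear form}. Since $\lambda_0=1$, it may include a constant term.

\begin{lemma}\label{lem:phase}
For every integer $L\ge1$, a concatenation of at most $L+|\supp c|$ queries applies to one ancilla a channel $\mathcal E$ with $\|\mathcal E(\sigma)-D(\phi)\sigma D(\phi)^\dagger\|_1\le1/(2L)$ for every qubit state $\sigma$.
\end{lemma}

\begin{proof}
Apply $D(c_0)$ to the ancilla. Then, for each $b\in\supp c\setminus\{0\}$, repeat the following $L_b=\lceil L|c_b|\rceil$ times. Reset the working qubits to $(I+P_b)/2^n$, query $\Lambda$, and apply the control channel
\[
\omega\mapsto\sum_{z=\pm1}\frac{I}{2^n}\otimes D(zc_b/L_b)\,\Tr_{\mathrm{work}}\Bigl[\Bigl(\frac{I+zP_b}{2}\otimes I\Bigr)\omega\Bigr]\,D(zc_b/L_b)^\dagger .
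\]
After the query the working qubits are in the state $(I+\lambda_bP_b)/2^n$, uncorrelated with the ancilla. So each repetition applies $D(zc_b/L_b)$ for a fresh random sign $z$ of mean $\lambda_b$.

Altogether $\mathcal E(\sigma)=\E[D(X)\sigma D(X)^\dagger]$, where $\E X=\phi$ and $\operatorname{Var}X\le\sum_bc_b^2/L_b\le1/L$. This channel keeps the diagonal of $\sigma$ and multiplies $\sigma_{01}$ by $\E e^{iX}$. From $|e^{iy}-1-iy|\le y^2/2$ we get $|\E e^{iX}-e^{i\phi}|\le1/(2L)$. The error in trace norm is $2|\sigma_{01}|$ times this quantity, and $2|\sigma_{01}|\le1$.
\end{proof}

\begin{lemma}[Sign gate]\label{lem:gate}
Let $\gamma,\beta\in(0,1/2)$. For some $d=O(\gamma^{-1}\log(1/\beta))$, a concatenation of $O(d^2/\beta+d|\supp c|)$ queries acts on one ancilla as follows. Its output is always diagonal in the computational basis. If $|\phi|\ge\gamma$, it maps each basis state $\ket y$ to $\ket{y\oplus\mathbf 1[\phi>0]}$ with probability at least $1-\beta$.
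\end{lemma}

We call $\gamma$ the \emph{margin} and $\beta$ the \emph{error} of the gate.

\begin{proof}
Take $f$ from Fact~\ref{fact:sign} with parameters $(\gamma/2,\beta/2)$, and let $d_0$ be its degree. Put $g(t)=(1-f(\sin t))/2\in[0,1]$. Then $e^{id_0t}g(t)$ is a polynomial in $e^{it}$ of degree $d\le2d_0$. Fact~\ref{fact:qsp} gives a product $U=U_dD(\phi)\cdots D(\phi)U_0$ with $|\bra0U\ket0|=g(\phi)$. As $U$ is a $2\times2$ unitary, also $|\bra1U\ket1|=g(\phi)$. Hence $U$, followed by dephasing, preserves either basis state with probability $g(\phi)^2$.

If $\gamma\le\phi\le1$, then $\sin\phi\ge\gamma/2$ and $g(\phi)^2\le\beta/4$. If $-1\le\phi\le-\gamma$, then $g(\phi)^2\ge(1-\beta/4)^2\ge1-\beta/2$. Now replace each $D(\phi)$ by the channel of Lemma~\ref{lem:phase} with $L=\lceil d/\beta\rceil$. By the triangle inequality, the output changes by at most $d/(2L)\le\beta/2$ in trace norm.
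\end{proof}

\begin{remark}\label{rem:sub}
The gate can also act on the span of two basis states of a larger ancilla register. Extend every unitary in the construction by the identity. All other basis states are then left exactly unchanged.
\end{remark}

\section{Optimal Pauli channel estimation using $k\ge1$ ancillas and channel concatenation}\label{sec:upper}

We prove the following two theorems.

\begin{theorem}\label{thm:upper}
Let $k\ge1$, $\epsilon\in(0,1)$, $\delta\in(0,1/2)$ and $m=\lceil2\epsilon^{-2}\ln(4^{n+1}/\delta)\rceil$. A non-adaptive $k$-ancilla protocol solves Problem~\ref{prob} with probability at least $1-\delta$ using $\lceil2nm/k\rceil$ measurements. Each measurement reads the ancillas in the computational basis. The protocol makes $2^{8n}\poly(n,1/\epsilon,1/\delta)$ queries in total.
\end{theorem}

\begin{theorem}\label{thm:adaptive}
Let $2\le k\le n$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. An adaptive $k$-ancilla protocol solves Problem~\ref{prob} with probability at least $1-\delta$ using $O(n^2/(k\epsilon^2))$ measurements. It makes $4^n\epsilon^{-2}\poly(n,\log\frac1{\epsilon\delta})$ queries before each measurement.
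\end{theorem}

\subsection{Sampling from the error distribution}

Theorem~\ref{thm:upper} follows from a more general statement: any procedure based on Bell samples can be run with $k$ ancillas, at a cost of $2n/k$ measurements per sample.

\begin{lemma}\label{lem:sample}
Let $k,m\ge1$ and $\delta\in(0,1/2)$. A non-adaptive $k$-ancilla protocol with $\lceil2nm/k\rceil$ measurements and $2^{8n}\poly(n,m,1/\delta)$ queries outputs a tuple in $V^m$ whose law is within total variation distance $\delta$ of $p^{\otimes m}$.
\end{lemma}

Identify $V$ with $\{0,\dots,4^n-1\}$ by binary expansion. For $u\in[0,1]$ and $1\le j<4^n$, define
\[
F(j)=\sum_{x<j}p_x,\qquad \phi_{u,j}=\frac{u-F(j)}{2n+1}.
\]
The set $\{x:x<j\}$ is a disjoint union of at most $2n$ subcubes, one for each nonzero digit of $j$. The indicator of a subcube is a product of factors $(1\pm\chi_b)/2$, so its expansion in characters has coefficients of total absolute value at most $1$. Therefore $\phi_{u,j}$ is a linear form in the sense of Section~\ref{sec:gate}.

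\begin{algo}[Bell sampling with $k$ ancillas]\label{alg:sample}
Use sign gates with margin $\gamma=\delta/(4(2n+1)m4^n)$ and error $\beta=\delta/(4m4^n)$.
\begin{enumerate}
\item Draw $u_1,\dots,u_m$ independently and uniformly from $[0,1]$.
\item Distribute the pairs $(t,i)$ with $1\le t\le m$ and $0\le i<2n$ among $\lceil2nm/k\rceil$ rounds, so that each pair has its own ancilla in its round.
\item In each round, treat the pairs one after another. For $(t,i)$, start its ancilla in $\ket0$ and apply the sign gate for $\phi_{u_t,j}$ once for every $j\in\{1,\dots,4^n-1\}$ divisible by $2^i$. At the end of the round, measure the ancillas.
\item Output the outcome for $(t,i)$ as the digit of weight $2^i$ of the $t$-th sample.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $x_t$ be the number of $j\in\{1,\dots,4^n-1\}$ with $F(j)<u_t$. Since $F$ is nondecreasing, $\phi_{u_t,j}>0$ holds exactly when $j\le x_t$. Put $F(0)=0$ and $F(4^n)=1$. For $u_t>0$, we have $x_t=x$ exactly when $F(x)<u_t\le F(x+1)$. So $(x_1,\dots,x_m)$ has law $p^{\otimes m}$.

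If all gates act correctly, the ancilla for $(t,i)$ is flipped once for each multiple of $2^i$ in $\{1,\dots,x_t\}$. It ends in the state $\ket{\lfloor x_t/2^i\rfloor\bmod2}$, so the output is $(x_1,\dots,x_m)$.

For each pair $(t,j)$ we have $\Pr[|\phi_{u_t,j}|<\gamma]\le2(2n+1)\gamma$. Thus all margins hold except with probability $\delta/2$. There are at most $m\sum_i4^n2^{-i}\le2m4^n$ gates. When all margins hold, all gates act correctly except with probability $\delta/2$.

Finally, $1/\gamma$ and $1/\beta$ are both $4^n\poly(n,m,1/\delta)$. By Lemma~\ref{lem:gate}, one gate costs $2^{6n}\poly(n,m,1/\delta)$ queries, which gives the stated total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:sample} with $\delta/2$ in place of $\delta$, and output $\hat\lambda_b=\frac1m\sum_t\chi_b(x_t)$. For exact samples, Hoeffding's inequality and a union bound give failure probability at most $2\cdot4^ne^{-m\epsilon^2/2}\le\delta/2$.
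\end{proof}

\begin{remark}[Very small $\epsilon$]\label{rem:tiny}
The same method reads the digits of a single eigenvalue. Use the decreasing forms $(1+\lambda_b-(j-u)\epsilon)/3$ for $1\le j\le\lceil2/\epsilon\rceil$, with $u$ uniform in $[0,1]$ and with small enough margin and error. The number $x$ of positive forms satisfies $|x\epsilon-1-\lambda_b|<\epsilon$ almost surely. Doing this for every $b$ solves Problem~\ref{prob} with one ancilla and $O(4^n\log(2/\epsilon))$ measurements. At $\epsilon=2^{-n}$ this is $O(n/\epsilon^2)$, so Theorem~\ref{thm:i2} fails for $\alpha=1$.
\end{remark}

\subsection{Threshold search with at least two ancillas}

We turn to Theorem~\ref{thm:adaptive}. Given a hypothesis $\hat\lambda\in[-1,1]^V$, a \emph{candidate} is a pair $(b,s)\in V\times\{\pm1\}$. Its \emph{score} is $v(b,s)=s(\lambda_b-\hat\lambda_b)$.

\begin{lemma}\label{lem:search}
Let $2\le k\le n$ and $\delta\in(0,1/2)$. There is a $k$-ancilla protocol with $O(n/k)$ measurements that, with probability at least $1-\delta$, either returns a candidate of score greater than $\epsilon/2$ or correctly reports that all scores are less than $\epsilon$. It makes $4^n\epsilon^{-2}\poly(n,\log(1/\delta))$ queries per round.
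\end{lemma}

\begin{proof}
Let $B=2^k-2$ and $h=\lceil(2n+1)/\log_2B\rceil=O(n/k)$, so there are at most $B^h$ candidates. Let $\Delta=\epsilon/(2h+2)$ and $R=\lceil\log_2(2(h+1)4^n/\delta)\rceil$. Name the $2^k$ basis states of the ancillas $\ket0,\ket1,\ket\bot,\ket{\star_1},\dots,\ket{\star_{B-1}}$. The last $B-1$ states are \emph{labels}.

\emph{Testing one candidate.} Fix a candidate of score $v$, a level $\tau\in[\Delta,\epsilon]$ and a label $\star_i$. We use the sign gate for $\phi=(\tau-\Delta/2-v)/3$ on the span of $\ket0$ and $\ket1$ (Remark~\ref{rem:sub}), with margin $\Delta/6$ and error $1/(2R)$. A \emph{run} applies this gate $R$ times, each time followed by the classical map $1\mapsto\bot$. It ends with the classical map that sends $0$ to $\star_i$ and $\bot$ to $0$. A \emph{test} consists of $R$ runs.

A test never changes a label. Started in $\ket0$, it ends in $\ket0$ or in $\ket{\star_i}$, and in the second case we say that it \emph{fires}. A run started in $\ket0$ writes the label exactly when none of its gates flips. If $v\ge\tau$, this has probability at least $1/2$, so the test fails to fire with probability at most $2^{-R}$. If $v\le\tau-\Delta$, the test fires with probability at most $R(2R)^{-R}\le2^{-R}$. Call these two events \emph{errors}.

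\emph{The search.} Let $C_0$ be the set of all candidates and $\tau_t=\epsilon-t\Delta$. In round $t=0,\dots,h-1$, split $C_t$ into $B$ blocks of size at most $B^{h-t-1}$, some possibly empty. Start in $\ket0$. For each $i<B$, test every candidate in block $i$ at level $\tau_t$ with label $\star_i$. Then measure. Let $C_{t+1}$ be block $i$ if the outcome is $\star_i$, and block $B$ otherwise. In one last round, test the candidate in $C_h$, if there is one, at level $\tau_h$. Return it if the test fires. Otherwise report that all scores are less than $\epsilon$.

There are at most $2(h+1)4^n$ tests, so with probability at least $1-\delta$ no error occurs. Assume this. A returned candidate has score greater than $\tau_h-\Delta=\epsilon/2$. Next, suppose that $C_t$ contains a score of at least $\tau_t$. If the outcome is $\star_i$, then block $i$ contains a score greater than $\tau_{t+1}$. If no test fires, then all scores in the first $B-1$ blocks are less than $\tau_t$, so block $B$ contains a score of at least $\tau_t$. By induction, if some score is at least $\epsilon=\tau_0$, then the last test fires. So the report, when made, is correct.

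Each round uses at most $2\cdot4^nR^2$ gates, and each gate costs $O(R\Delta^{-2}\log^2R)$ queries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

We use multiplicative weights. Keep a distribution $q$ on $V$, initially uniform, and let $\hat\lambda_b=\sum_xq_x\chi_b(x)$. Run the search of Lemma~\ref{lem:search} at most $J=\lceil12n/\epsilon^2\rceil$ times, each time with failure probability $\delta/J$. If it reports that all scores are less than $\epsilon$, output $\hat\lambda$. If it returns $(b,s)$, replace $q$ by $q'_x\propto q_x\exp(\epsilon s\chi_b(x)/2)$.

Suppose that no search fails. By Hoeffding's lemma, each update satisfies
\[
\KL(p\|q')-\KL(p\|q)=-\frac\epsilon2s\lambda_b+\ln\sum_xq_xe^{\epsilon s\chi_b(x)/2}
\le-\frac\epsilon2v(b,s)+\frac{\epsilon^2}8\le-\frac{\epsilon^2}8 .
\]
The divergence is nonnegative and starts at no more than $n\ln4$. So there are at most $8n\ln4/\epsilon^2<J$ updates, and the protocol stops with a correct answer. It makes $J\cdot O(n/k)=O(n^2/(k\epsilon^2))$ measurements. The query bound is that of Lemma~\ref{lem:search}.\qed

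\section{Lower bound on measurement complexity with bounded quantum memory}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $k\ge1$ and $2^{-\alpha n}\le\epsilon\le1/5$. If a $k$-ancilla protocol with $T$ measurements solves Problem~\ref{prob} with probability at least $2/3$ on every Pauli channel, then $T\ge cn^2/(k\epsilon^2)$.
\end{theorem}

Throughout this section, $n$ is large in terms of $\alpha$, and all asymptotic notation is uniform in $k$ and $\epsilon$. We have not optimized the exponents.

Let $\kappa_0=(1-\alpha)/1000$. Set $\kappa=\kappa_0$ if $\epsilon\ge2^{-\kappa_0n}$, and $\kappa=\kappa_0/50$ otherwise. With $K=2^{\kappa n}$ we have
\begin{equation}\label{eq:K}
K^{1000}\le2^n\epsilon,\qquad\text{and either }\ \epsilon\ge K^{-1}\ \text{ or }\ \epsilon<K^{-50}.
\end{equation}
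Let $\theta=5\epsilon\le1$ and $m=\lfloor\theta^{-2}\ln K\rfloor=\Theta(n/\epsilon^2)$. Our goal is to show $kT=\Omega(nm)$. The choice of $m$ gives
\begin{equation}\label{eq:mass}
\sum_{S\subseteq[m]}\theta^{2|S|}=(1+\theta^2)^m\le K .
\end{equation}
Define the family of \emph{short} sets $\cL=\{S\subseteq[m]:\theta^{|S|}\ge K^{-42}\}$. By~\eqref{eq:mass}, $|\cL|\le K^{85}$.

\subsection{The hard instances}

An \emph{instance} is a tuple $A=(a_i,s_i)_{i\le m}\in(V\times\{\pm1\})^m$. A random instance is uniformly distributed. For $S\subseteq[m]$ write $a_S=\sum_{i\in S}a_i$ and $s_S=\prod_{i\in S}s_i$. Consider the Riesz product
\[
f_A=\prod_{i=1}^m(1+\theta s_i\chi_{a_i})=\sum_b\hat f_A(b)\chi_b,
\qquad \hat f_A(b)=\sum_{S:\,a_S=b}\theta^{|S|}s_S .
\]
It is nonnegative and has mean $Z_A=\hat f_A(0)$. The sets that are not short contribute
\[
r_A(b)=\sum_{S\notin\cL:\,a_S=b}\theta^{|S|}s_S .
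\]

\begin{definition}
An instance $A$ is \emph{good} if:
\begin{itemize}
\item[(G1)] $|Z_A-1|\le K^{-10}$ and $\sum_b\hat f_A(b)^2\le nK$;
\item[(G2)] $|\hat f_A(a_i)|\ge0.98\,\theta$ for at least $0.9m$ indices $i$;
\item[(G3)] $\sum_br_A(b)^2\Tr(P_b\rho)^2\le K^{-20}$ for every $n$-qubit state $\rho$.
\end{itemize}
\end{definition}

For good $A$, let $\Gamma_A$ be the Pauli channel with error distribution $f_A/(4^nZ_A)$. Its eigenvalues are $\hat f_A(b)/Z_A$. The hard channel is
\[
\Lambda_A=\tfrac12\dep+\tfrac12\Gamma_A,
\]
with eigenvalues $\lambda^A_b=\hat f_A(b)/(2Z_A)$ for $b\ne0$. We say that $\hat\lambda$ \emph{fits} $A$ if $A$ is good and $\max_b|\hat\lambda_b-\lambda_b^A|<\epsilon$.

\begin{lemma}\label{lem:good}
A random instance is good with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The random variables $s_S$ are orthonormal and independent of the $a_i$. Also $\Pr[a_S=a_{S'}]=4^{-n}$ for $S\ne S'$. With~\eqref{eq:mass}, this gives
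\[
\E\sum_b\hat f_A(b)^2\le K,\qquad\E(Z_A-1)^2\le K4^{-n},\qquad\E\bigl(\hat f_A(a_i)-\theta s_i\bigr)^2\le K4^{-n}.
\]
By~\eqref{eq:K}, $K4^{-n}$ is both $o(K^{-20})$ and $o(\theta^2)$. Markov's inequality now shows that (G1) fails with probability $o(1)$. It also shows that each index violates the bound in (G2) with probability $o(1)$. Applying it again to the number of such indices, (G2) fails with probability $o(1)$.

For (G3) we bound $\Tr W(r_A)^4$ and apply Lemma~\ref{lem:theta}. As above, $\E\|r_A\|_2^2\le K$. Next,
\[
\|r_A\|_4^4=\sum_{S_1,\dots,S_4\notin\cL}\mathbf 1[a_{S_1}=\dots=a_{S_4}]\prod_{j=1}^4\theta^{|S_j|}s_{S_j}.
\]
A term has mean zero unless every index lies in an even number of the $S_j$. The total weight $\sum\prod_j\theta^{|S_j|}$ of such quadruples is at most $(1+6\theta^2+\theta^4)^m\le K^6$. If the four sets are not all equal, the indicator has mean at most $4^{-n}$. The terms with four equal sets sum to $\sum_{S\notin\cL}\theta^{4|S|}\le K^{-84}K$. Hence
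\[
\E\|r_A\|_4^4\le K^{-83}+4^{-n}K^6\le2K^{-83}.
\]

Now fix $A$ and write $u_b=r_A(b)^2$. Let $G$ be a uniformly random invertible linear map of $V$, and let $GA=(Ga_i,s_i)_i$. Since $r_{GA}(Gb)=r_A(b)$,
\[
\Tr W(r_{GA})^4=\sum_{b_1,\dots,b_4}u_{b_1}u_{b_2}u_{b_3}u_{b_4}(-1)^{\langle Gv,Gv'\rangle},
\qquad v=b_1+b_3,\quad v'=b_2+b_4 .
\]
Suppose that $v$ and $v'$ are nonzero and distinct. Given $Gv$, the vector $Gv'$ is uniform on $V\setminus\{0,Gv\}$. The character $\chi_{Gv}$ sums to zero on $V$ and equals $1$ at both excluded points. So the sign has mean $-2/(4^n-2)<0$. Each of the remaining cases $v=0$, $v'=0$ and $v=v'$ has total weight at most $\|u\|_1^2\|u\|_2^2$. For the last case this is Young's inequality $\|u*u\|_2\le\|u\|_1\|u\|_2$. Thus
\[
\E_G\Tr W(r_{GA})^4\le3\|r_A\|_2^4\|r_A\|_4^4 .
\]
Let $A$ be random again and apply Markov's inequality three times. With probability at least $1-3/n$,
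\[
\Tr W(r_{GA})^4\le3n\,(nK)^2\,(2nK^{-83})\le K^{-80}.
\]
Since $GA$ is itself a uniformly random instance, $\|W(r_A)\|\le K^{-20}$ with probability $1-o(1)$. Lemma~\ref{lem:theta} gives (G3).
\end{proof}

\begin{lemma}\label{lem:fit}
Every fixed $\hat\lambda$ fits a random instance with probability at most $(2\mu^{0.9})^m$, where $\mu=K^2/(4^n\epsilon^2)$. This is at most $K^{-m}$. If $\epsilon\ge K^{-1}$, it is at most $(2K^42^{-1.8n})^m$.
\end{lemma}

\begin{proof}
Let $Y=\{b:|\hat\lambda_b|\ge1.2\epsilon\}$, and suppose that $\hat\lambda$ fits some $A$. Every $b\in Y$ has $|\lambda_b^A|\ge0.2\epsilon$, while $\sum_b(\lambda^A_b)^2\le1+nK$ by (G1). So $|Y|\le K^2/\epsilon^2=\mu4^n$. By (G1) and (G2), at least $0.9m$ indices satisfy $|\lambda^A_{a_i}|\ge2.4\epsilon$, and for these $a_i\in Y$. The set $Y$ depends only on $\hat\lambda$, and $\mu\le1$. A union bound over the set of such indices gives the bound $2^m\mu^{0.9m}$. The other two bounds follow from $\mu\le K^{-1998}$, which holds by~\eqref{eq:K}, and from $\mu\le K^44^{-n}$ when $\epsilon\ge K^{-1}$.
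\end{proof}

\subsection{Large memory or high precision}

In two regimes it is enough to bound the purity of the measured states.

\begin{lemma}\label{lem:easy}
If $2^k>K$ or $\epsilon<K^{-50}$, then a protocol as in Theorem~\ref{thm:lower} has $kT=\Omega(nm)$.
\end{lemma}

\begin{proof}
Let $C=1+1/\kappa\ge3$. We claim that for good $A$, every output state $\omega$ of $\Lambda_A\otimes I$ satisfies
\begin{equation}\label{eq:purity}
2^{n+k}\Tr\omega^2\le2^{Ck}.
\end{equation}
If $2^k>K$, then $n+k\le Ck$ and the claim is immediate. If $\epsilon<K^{-50}$, then $\cL=\{\emptyset\}$, so $\hat f_A(b)=r_A(b)$ for $b\ne0$. The reduced state of $\omega$ on the working qubits is $\omega_{\rm w}=\Lambda_A(\rho)$ for some state $\rho$. By (G1) and (G3),
\[
2^n\Tr\omega_{\rm w}^2=1+\sum_{b\ne0}(\lambda_b^A)^2\Tr(P_b\rho)^2\le2 .
\]
Averaging $\omega$ over conjugation by the $4^k$ Pauli operators on the ancillas gives $\omega_{\rm w}\otimes I/2^k$. Hence $\omega\preceq2^k\omega_{\rm w}\otimes I$ and $\Tr\omega^2\le2^k\Tr\omega_{\rm w}^2$. The left side of~\eqref{eq:purity} is then at most $2^{2k+1}\le2^{Ck}$.

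Absorb the last data-processing channel of each round into its POVM $\{E_o\}$, and drop the zero elements. Let $\mathsf P_A$ be the law of the seed and the outcomes under $\Lambda_A$. Let $\mathsf Q$ be their law when every measured state is replaced by $I/2^{n+k}$. By Cauchy--Schwarz, $\Tr(E_o\omega)^2\le\Tr(E_o)\Tr(E_o\omega^2)$. So after any history,
\[
\sum_o\frac{\Tr(E_o\omega)^2}{\Tr(E_o)/2^{n+k}}\le2^{n+k}\Tr\omega^2\le2^{Ck}.
\]
Induction over the rounds gives $\E_{\mathsf Q}[(d\mathsf P_A/d\mathsf Q)^2]\le2^{CkT}$. By Cauchy--Schwarz again, every good $A$ satisfies
\[
4/9\le\mathsf P_A[\hat\lambda\text{ fits }A]^2\le2^{CkT}\,\mathsf Q[\hat\lambda\text{ fits }A].
\]
The law $\mathsf Q$ does not depend on $A$. Averaging over $A$ and using Lemmas~\ref{lem:good} and~\ref{lem:fit}, we get $2/9\le2^{CkT}K^{-m}$. Thus $CkT\ge\kappa nm-3$.
\end{proof}

By~\eqref{eq:K}, we may assume from now on that
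\begin{equation}\label{eq:main}
2^k\le K\qquad\text{and}\qquad\epsilon\ge K^{-1}.
\end{equation}

\subsection{A classical probe model}

\begin{definition}
A \emph{probe} is a set $H\subseteq V$ with $|H|\le2^nK^{184}$. Its \emph{answer} on an instance $A$ is the set of triples $(S,a_S,s_S)$ with $S\in\cL$ and $a_S\in H$.
\end{definition}

Probes alone are very unlikely to solve the estimation problem.

\begin{lemma}\label{lem:probe}
Consider a randomized classical algorithm that makes at most $K^3$ adaptive probes to a random instance $A$ and then outputs $\hat\lambda$. The probability that $\hat\lambda$ fits $A$ is at most $2^{-nm/2}$.
\end{lemma}

\begin{proof}
We may fix the random choices of the algorithm. We count the sequences of answers that it can receive. View subsets of $[m]$ as vectors in $\mathbb F_2^m$, so that $S\mapsto(a_S,s_S)$ is a group homomorphism.

Run the algorithm on $A$, with probes $H_1,H_2,\dots$. Go through the triples in the answers in order of time, using a fixed order within each answer. \emph{Mark} a triple if its set $S$ lies outside the span of the sets marked before it. At most $m$ triples are marked. For each of them, record the number $t$ of the probe, the set $S$, the position of $a_S$ within $H_t$, and the sign $s_S$. The number of possible records is at most
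\[
\bigl(1+K^3\cdot K^{85}\cdot2^nK^{184}\cdot2\bigr)^m\le(3K^{272}2^n)^m .
\]

The record determines all the answers. Indeed, suppose that the first $t-1$ answers are known. They determine $H_1,\dots,H_t$, so we can decode every triple marked up to time $t$. These triples determine $(a_S,s_S)$ for every $S$ in the span $\Sigma_t$ of their sets. Every set in the $t$-th answer lies in $\Sigma_t$, by the marking rule. So the $t$-th answer equals
\[
\{(S,a_S,s_S):S\in\cL\cap\Sigma_t,\ a_S\in H_t\},
\]
which is known.

The algorithm therefore has at most $(3K^{272}2^n)^m$ possible outputs. By Lemma~\ref{lem:fit}, the probability that any of them fits $A$ is at most $(6K^{276}2^{-0.8n})^m$. Since $K\le2^{n/1000}$, this is at most $2^{-nm/2}$.
\end{proof}

On the other hand, one probe is enough to predict the action of $\Gamma_A$ on a known state.

\begin{lemma}\label{lem:onequery}
Let $\omega$ be a state on the working qubits and a register of dimension $d\le K^2$. There is a probe $H(\omega)$ such that any two good instances $A,A'$ with the same answer to $H(\omega)$ satisfy
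\[
\|(\Gamma_A\otimes I)(\omega)-(\Gamma_{A'}\otimes I)(\omega)\|_1\le8K^{-6}.
\]
\end{lemma}

\begin{proof}
Write $\omega=2^{-n}\sum_bP_b\otimes\omega_b$, and let $H(\omega)=\{b:\|\omega_b\|_1\ge K^{-91}\}$. We have
\[
\sum_b\|\omega_b\|_1^2\le d\sum_b\|\omega_b\|_2^2=d\,2^n\Tr\omega^2\le2^nK^2 .
\]
Hence $|H(\omega)|\le2^nK^{184}$, and $H(\omega)$ is a probe. Let $\cR_A(X)=2^{-n}\sum_br_A(b)\Tr(P_bX)P_b$. Then
\begin{equation}\label{eq:split}
Z_A(\Gamma_A\otimes I)(\omega)=2^{-n}\sum_{S\in\cL}\theta^{|S|}s_S\,P_{a_S}\otimes\omega_{a_S}+(\cR_A\otimes I)(\omega).
\end{equation}
The terms of the sum with $a_S\in H(\omega)$ are determined by $\omega$ and the answer. The other terms have total trace norm at most $|\cL|K^{-91}\le K^{-6}$.

For a state $\rho$, (G3) gives $\|\cR_A(\rho)\|_1\le2^{n/2}\|\cR_A(\rho)\|_2\le K^{-10}$. Splitting a matrix $X$ into Hermitian and anti-Hermitian parts and diagonalizing each, we get $\|\cR_A(X)\|_1\le2K^{-10}\|X\|_1$. In a basis of the register, $\omega$ has $d^2\le K^4$ blocks, each of trace norm at most $1$. So the last term of~\eqref{eq:split} has trace norm at most $2K^{-6}$.

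Finally, dropping the factor $Z_A$ costs at most $K^{-10}$, by (G1). Thus $(\Gamma_A\otimes I)(\omega)$ is within $4K^{-6}$ of an operator that depends only on $\omega$ and the answer. The same holds for $A'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:easy}, it remains to treat the case~\eqref{eq:main}. Suppose for a contradiction that $kT\le nm/4$. Since $m\le K^2\ln K$, we have $nT\le K^3$. We may assume that every round makes $M\ge n$ queries, by adding initial queries whose output is overwritten. Let $A$ be good. We turn the protocol into a probe algorithm in three steps.

\paragraph{Step 1: cutting at the last depolarization.}
Fix the seed and the earlier outcomes, and consider the next round~\eqref{eq:round} with $\Lambda=\Lambda_A$. For $0\le j<n$, let $\sigma_{A,j}$ be the reduced state of the ancillas just before query number $M-j$. Define a channel from $k$ qubits to $n+k$ qubits by
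\[
\Phi_{A,j}(\sigma)=\cC_M\circ(\Gamma_A\otimes I)\circ\cdots\circ\cC_{M-j+1}\circ(\Gamma_A\otimes I)\circ\cC_{M-j}\Bigl(\frac I{2^n}\otimes\sigma\Bigr).
\]
It uses $\Gamma_A$ exactly $j$ times. Substitute $\Lambda_A=\frac12\dep+\frac12\Gamma_A$ in the last query. In the term with $\Gamma_A$, do the same for the preceding query, and continue for $n$ steps. This shows that the measured state equals
\begin{equation}\label{eq:cut}
\sum_{j=0}^{n-1}2^{-j-1}\Phi_{A,j}(\sigma_{A,j})+2^{-n}\omega'
\end{equation}
for some state $\omega'$.

\paragraph{Step 2: replacing the last queries by probes.}
We show that $j$ probes suffice to compute a description of a channel $\tilde\Phi_{A,j}$ with
\begin{equation}\label{eq:approx}
\|\tilde\Phi_{A,j}(\sigma)-\Phi_{A,j}(\sigma)\|_1\le8nK^{-5}\qquad\text{for all states }\sigma .
\end{equation}
Let $\Omega$ be the maximally entangled state of the ancillas and a $k$-qubit reference. Together these registers have dimension $4^k\le K^2$. We omit identity maps from the notation. Start with the classical description of $\tilde\omega_0=\cC_{M-j}(I/2^n\otimes\Omega)$. For $i=1,\dots,j$, make the probe $H(\tilde\omega_{i-1})$. Let $A_i$ be the first good instance, in a fixed order, that gives the observed answer. One exists because $A$ is good. (On other instances, stop with an arbitrary output if none exists.) Put
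\[
\tilde\omega_i=\cC_{M-j+i}(\Gamma_{A_i}(\tilde\omega_{i-1})).
\]
Define $\tilde\Phi_{A,j}$ like $\Phi_{A,j}$, with $\Gamma_{A_i}$ in place of the $i$-th use of $\Gamma_A$.

Let $\omega_i$ be the states obtained from $\omega_0=\tilde\omega_0$ by using $\Gamma_A$ in every step. Channels contract the trace distance, so Lemma~\ref{lem:onequery} gives
\[
\|\omega_i-\tilde\omega_i\|_1\le\|\omega_{i-1}-\tilde\omega_{i-1}\|_1+\|(\Gamma_A-\Gamma_{A_i})(\tilde\omega_{i-1})\|_1
\le\|\omega_{i-1}-\tilde\omega_{i-1}\|_1+8K^{-6}.
\]
The states $\omega_j$ and $\tilde\omega_j$ are the Choi states of the two channels. That is, $\Phi_{A,j}(\sigma)=2^k\Tr_{\mathrm{ref}}[(I\otimes\sigma^{\mathsf T})\omega_j]$, and likewise for $\tilde\Phi_{A,j}$. Since $2^k\le K$ and $j<n$, we obtain~\eqref{eq:approx}.

Now simulate the protocol as follows. In each round, draw $j\in\{0,\dots,n-1\}$ with probability $2^{-j-1}$, adding the leftover mass $2^{-n}$ to $j=0$. Compute $\tilde\Phi_{A,j}$, and draw the outcome $o$ with probability $\Tr[E_o\tilde\Phi_{A,j}(\sigma_{A,j})]$, where $\{E_o\}$ is the POVM of the round. By~\eqref{eq:cut} and~\eqref{eq:approx}, after any history the simulated outcome is within total variation distance $2^{-n}+8nK^{-5}$ of the real one. Over $T\le K^3/n$ rounds these errors sum to $o(1)$. So for every good $A$, the output of the simulation fits $A$ with probability at least $1/2$.

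\paragraph{Step 3: guessing the ancillas.}
Apart from its probes, the simulation depends on $A$ only through one $k$-qubit state $\sigma_{A,j}$ per round. Replace each of these states by $I/2^k$. The result is a randomized classical algorithm that makes at most $nT\le K^3$ probes.

The map $\tilde\Phi_{A,j}$ is positive and was constructed without reference to $\sigma_{A,j}$. As $\sigma_{A,j}\preceq I$,
\[
\Tr[E_o\tilde\Phi_{A,j}(I/2^k)]\ge2^{-k}\Tr[E_o\tilde\Phi_{A,j}(\sigma_{A,j})].
\]
So for each seed, every sequence of indices $j$ and outcomes $o$ keeps at least a $2^{-kT}$ fraction of its probability. The output of the probe algorithm therefore fits each good $A$ with probability at least $2^{-kT}/2$. Lemmas~\ref{lem:good} and~\ref{lem:probe} now give
\[
2^{-kT}/4\le2^{-nm/2},
\]
which contradicts $kT\le nm/4$ for large $n$. Hence $kT=\Omega(nm)=\Omega(n^2/\epsilon^2)$ in all cases.\qed

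\end{document}
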